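# The Strong Lottery Ticket Hypothesis Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs of the strong Lottery Ticket Hypothesis (LTH) rely on independent random weights, so they do not apply to a network that has been trained. We show that randomness can be replaced by a deterministic counting condition on paths of length two, which we call path-density. *Every* path-dense ReLU network of width $n\ge Cd\log d$ and depth $2kL+1$ can be pruned to approximate, up to a fixed output scale, *every* norm-bounded network of width $d$ and depth $L$, with error $L\sqrt d\,(C/n)^k$. Perturbing the surviving weights by at most $\sqrt d\,(C/n)^k$ makes the error zero.

Path-density survives any pre-training that moves $\mathrm{Unif}[-1,1]$ weights by at most a fixed $\varepsilon<1$, so the strong LTH holds after such training, whatever the data and the optimizer. For a single target layer, a lower bound shows that the rate $n^{-k}$ is optimal. For binary networks, our result improves both the best known width and the best known depth.

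## 1 Introduction

The Lottery Ticket Hypothesis (Frankle and Carbin, 2019) says that a large network contains a sparse subnetwork that trains as well as the whole. Its strong form (Zhou et al., 2019; Ramanujan et al., 2020) says that pruning alone can produce an accurate subnetwork. The strong form is a theorem for random networks: $O(Ld^2\log(dL/\eta))$ independent uniform weights suffice to approximate any target of width $d$ and depth $L$ within $\eta$ (Pensia et al., 2020).

In practice, however, pruning is usually applied to trained weights. Tickets are extracted after pre-training, and frozen pre-trained models are adapted to new tasks by masking alone (Mallya et al., 2018; Zhao et al., 2020). To bring theory closer to this setting, Xiong, Liao and Kyrillidis (2023) modeled pre-training as a perturbation of each weight by at most $\varepsilon$. Their theorem concerns a favorable perturbation, chosen with knowledge of the target. For the perturbation that gradient descent actually produces, they gave experiments and left the theory open.

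The obstacle is the subset sum argument. The subset sums of $r$ independent uniform numbers approximate an interval to accuracy $e^{-cr}$ (Lueker, 1998). An $\varepsilon$-perturbation can move all these numbers onto $\varepsilon\mathbb Z$, after which the sums have gaps of length $\varepsilon$ however large $r$ is. This leads to our question:

> *Does the strong LTH need random weights at all? What accuracy can pruning guarantee when the weights come from an arbitrary training procedure, or from an adversary?*

Our contributions are as follows.

- **Subset sums without randomness.** We prove a vector subset sum theorem for every path-dense pair of layers (Theorem 1).
- **A deterministic strong LTH.** Every path-dense network of suitable size contains an approximation of every target. It needs $O(Ld^2\log(dL/\eta))$ weights, the same order as in the theorem of Pensia et al. A vanishing perturbation makes the representation exact (Theorem 2).
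- **Pruning after training.** These guarantees hold simultaneously for all $\varepsilon$-perturbations of a random network, for any fixed $\varepsilon<1$ (Corollary 1).
- **Optimality.** For one target layer, the error is optimal up to a constant factor per candidate layer (Theorem 3). For a pair of layers with bounded weights, path-density is also necessary at the output scale that gives this error (Proposition 1).

## 2 Related Works

**Lottery Ticket Hypothesis.** Tickets in large networks are usually taken at partly trained weights (Frankle et al., 2020). Mallya et al. (2018) and Zhao et al. (2020) show empirically that masking a trained model can replace fine-tuning. Zeng and Lee (2024) prove expressivity results for non-random frozen networks, using real-valued low-rank updates. We know of no earlier result of this kind for masks.

**Strong Lottery Ticket Hypothesis.** Malach et al. (2020) gave the first proof. Orseau et al. (2020) and Pensia et al. (2020) obtained logarithmic dependence on the error, and Burkholz (2022) reduced the depth to $L+1$. For bounded $\varepsilon$, Xiong et al. (2023) improve the constant in the width $O(d\log(dL/\eta))$. Kumar and Natale (2026) treat random weights on a grid whose spacing shrinks with $\eta$.

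For random binary weights, Diffenderfer and Kailkhura (2021) use depth $2L$ and width about $Ld^{3/2}/\eta$. The closest work to ours is Sreenivasan et al. (2022). They design a binary-expansion gadget and locate it in a random $\pm1$ network of width $O(d\log^2(dL/\eta))$ and depth $O(L\log(dL/\eta))$. Like us, they scale the output. In all these results the candidate is either random or specially designed.

**Techniques.** Representing vectors with bounded coefficients over a random frame goes back to Kashin (1977), and was used for quantization by Lyubarskii and Vershynin (2010). Lemma 2 below follows the small-ball method (Mendelson, 2015). Rounding a vertex of a polytope is classical (Beck and Fiala, 1981). Correcting imprecise digits with later digits is the idea behind robust analog-to-digital encoders (Daubechies et al., 2006).

## 3 Notations and Setup

**Notation.** Let $\sigma(a)=a_+=\max\{a,0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $A$, the quantities $\|A\|_{\max}$, $\|A\|_{\rm row}$, $\|A\|_\infty$ and $\|A\|_1$ are its largest absolute entry, Euclidean row norm, absolute row sum and absolute column sum. We often use
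$$\|AB\|_{\max}\le\|A\|_\infty\|B\|_{\max},\qquad \|AB\|_{\max}\le\|A\|_{\max}\|B\|_1 .$$

**Setup.** A *target* is a network
$$f(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$$
with $\|W_\ell\|\le1$ and all layer widths at most $d$, where $d\ge2$.

A *block* $(U,V)$ is a map $x\mapsto V\sigma(Ux)$ with $n$ hidden neurons. The *candidate* $g$ consists of $kL$ blocks with a ReLU between consecutive blocks, and has the input and output dimensions of $f$. The layers where two blocks meet are called *joints*. As in Xiong et al. (2023), $g_{\mathcal S,\mathcal Y}$ is obtained by adding a perturbation $\mathcal Y$ to the weights and then applying a binary mask $\mathcal S$. We put $g_{\mathcal S}=g_{\mathcal S,0}$.

**Definition 1.** Let $\alpha>0$ and $K\ge1$. A block is *$(\alpha,K)$-path-dense* if, for every input $j$, every output $i$ and each choice of sign,
$$\#\{h:\ U_{hj}\in[1,K],\ \pm V_{ih}\in[1,K]\}\ \ge\ \alpha n .$$

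**Assumption 1.** Every block of $g$ is $(\alpha,K)$-path-dense, and every joint has width at least $8d$. The input domain $\mathcal X$ is one of the following.

- (a) $\mathcal X$ is the nonnegative orthant. Then $g$ has depth $2kL$.
- (b) $\mathcal X$ is the whole space. Then the blocks are preceded by one ReLU *entry layer*, in which each input has at least $2d$ outgoing weights in $[1,K]$ and at least $2d$ in $[-K,-1]$. The depth is $2kL+1$.

Throughout, $\kappa=K^2$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $K$ and may change between occurrences.

**Remark 1.** Weights not counted in Definition 1 are unrestricted. The condition can be checked with two products of $0/1$ matrices, and it is preserved when inputs or outputs are deleted. The interval $[1,K]$ is only a normalization, since multiplying a layer by a positive number multiplies the output by that number.

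## 4 Subset Sum with Arbitrary Weights

The usual construction connects each hidden neuron to one input and solves scalar subset sum problems. With $\pm1$ weights, $r$ neurons per input then give at most $2r+1$ coefficient values. We instead connect hidden neurons to groups of inputs of every dyadic size.

**Theorem 1.** *Let $(U,V)$ be an $(\alpha,K)$-path-dense block with at most $m$ inputs and at most $m$ outputs, where $m\ge2$. Let $B_1,\dots,B_t$ be sets of inputs, with $t\le m$, and let $\rho_1,\dots,\rho_t>0$ satisfy*
$$n\ge C\sum_{\tau=1}^t\big(\rho_\tau+|B_\tau|\log m\big).$$
*Then one can prune $U$ and choose disjoint sets $H_1,\dots,H_t$ of hidden neurons such that, for each $\tau$:*

1. *The pruned row $a_h$ of each $h\in H_\tau$ is nonnegative and supported on $B_\tau$.*
2. *Let $M$ be any matrix with rows indexed by some of the outputs, columns indexed by $B_\tau$, and $\|M\|_{\rm row}\le\rho_\tau$. There are sets $S_i\subseteq H_\tau$ for which the matrix $\widehat M$ with rows $\sum_{h\in S_i}V_{ih}a_h$ satisfies*
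$$\|\widehat M-M\|_{\max}\le\kappa,\qquad\|\widehat M-M\|\le C\sqrt m .$$

We call $H_\tau$ a *channel* from $B_\tau$ of *radius* $\rho_\tau$, and $\widehat M$ a *realization* of $M$. On nonnegative inputs, the ReLUs of a channel act as the identity. The channel therefore computes the linear map $\widehat M$ exactly, and the contributions of different channels add.

*Sketch of proof.* The full proof is in Appendix A.

1. Pair the hidden neurons and mask their incoming weights at random, so that the two rows of a pair have the same mean. Their difference is a centered random vector, whatever $U$ is.
2. For a group of $\nu$ inputs, $O(\nu+\log m)$ pairs let every output form every vector of norm $O(\nu)$ as a fractional subset sum.
3. Rounding leaves a residual of norm $O(\nu)$. Split the group in half and pass the residual to the halves. The recursion ends with constant error in each coordinate.

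## 5 Strong Lottery Ticket Hypothesis with Arbitrary Weights

By Theorem 1, a single block computes $RW$ with constant entrywise error, for $R$ as large as $cn$. We next show that each further block multiplies the precision by a factor of order $R$.

**Lemma 1.** *Consider $k$ consecutive $(\alpha,K)$-path-dense blocks with joints of width at least $4d$. Suppose $R\ge64\kappa^2d$ and $n\ge C(R+d\log d)$. Let $W$ have at most $d$ rows and at most $d$ columns, assigned to any outputs and inputs, and let $\|W\|\le2$.*

- *(a) The blocks can be pruned to compute $x\mapsto R^k\widehat Wx$ on nonnegative inputs, where $\|\widehat W-W\|\le\sqrt d\,(C/R)^k$.*
- *(b) If also $R\ge Cd\log d$, one can achieve $\widehat W=W$ by pruning and perturbing the second layer of the first block by at most $\sqrt d\,(C/R)^k$ per weight.*

*Sketch of proof.* We use Horner's rule in base $R$. Each block multiplies an accumulator by approximately $R$, which also amplifies the preceding rounding error. Two auxiliary copies of the input, at scales $\sqrt d$ and $1$, cancel that error in two steps. The multipliers are chosen from last to first, so that their own errors are compensated in advance. Appendix B gives the full proof of this lemma and of our main theorem.

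**Theorem 2.** *There are constants $c,C$ such that the following holds for every candidate $g$ satisfying Assumption 1 with $n\ge Cd\log d$, and every target $f$.*

- *(a) For each $R\in[128\kappa^2d,\ cn]$ there is a mask $\mathcal S$ with*
$$\sup_{x\in\mathcal X,\ \|x\|\le1}\big\|f(x)-R^{-kL}g_{\mathcal S}(x)\big\|\le L\sqrt d\,(C/R)^k .$$
- *(b) For $R=cn$ and any $\varepsilon\ge\sqrt d\,(C/n)^k$, there are a mask $\mathcal S$ and a perturbation $\mathcal Y$ of at most $\varepsilon$ per weight such that $R^{-kL}g_{\mathcal S,\mathcal Y}=f$ on all of $\mathcal X$.*

**Remark 2 (size).** Let $0<\eta<1$. Take joints of width $8d$, let $n$ be a large constant times $d\log d$, and put $R=cn$. The error is at most $\eta$ once
$$k\ge\frac12+\frac{\log(L/\eta)}{\log d}.$$
The blocks then have $O(Ld^2\log(dL/\eta))$ weights. The depth is $O(L)$ whenever $L/\eta$ is polynomial in $d$.

**Remark 3 (binary weights).** A random $\pm1$ block with at most $p$ inputs and $p$ outputs is $(1/8,1)$-path-dense, except with probability $2p^2e^{-n/32}$. Up to an additive logarithmic term that controls the failure probability, width $O(d\log d)$ therefore suffices at depth $O(L\log(dL/\eta)/\log d)$. This improves both bounds of Sreenivasan et al. (2022). At depth $2L+1$, width $O(d\log d+L\sqrt d/\eta)$ suffices.

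**Remark 4 (perturbation).** With $k=1$, part (b) gives zero error at width $O(d\log d)$ using $\varepsilon=O(d^{-1/2})$, for every $L$. For fixed $\varepsilon$, the width required by the theorem of Xiong et al. (2023) diverges as $\eta\to0$.

**Remark 5 (scale and computation).** The output scale $R^{-kL}$ does not depend on the target. It is not needed at all if the scales of the two layers of each block multiply to $1/R$. With joints of width $\Theta(d)$, fan-in scaling corresponds to $R\asymp\sqrt{dn}$, which is admissible when $n/d$ is large. Given $f$, the mask in (a) is found by solving polynomially many linear programs in expectation (Appendix A).

## 6 Pre-training and Optimality

### 6.1 Pruning after arbitrary pre-training

**Corollary 1.** *Initialize $kL$ blocks, each with at most $p$ inputs and $p$ outputs, with independent $\mathrm{Unif}[-1,1]$ weights. Fix $\varepsilon\in[0,1)$ and put $\gamma=(1-\varepsilon)/2$. With probability at least $1-2kLp^2e^{-\gamma^2n/32}$, the following holds simultaneously for all ways of adding to each weight matrix an update $Y+Y'$ with*
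$$\|Y\|_{\max}\le\varepsilon,\qquad\|Y'\|\le\gamma^2\sqrt n/12 .$$
*After all weights are multiplied by $2/\gamma$, every updated block is $(\gamma^2/16,\,6/\gamma)$-path-dense. Hence, at the widths it requires, Theorem 2 applies to the updated network on nonnegative inputs.*

*Proof.* Fix a block, an input $j$, an output $i$ and a sign. Each $h$ independently satisfies $U_{hj}\ge1-\gamma$ and $\pm V_{ih}\ge1-\gamma$ with probability $\gamma^2/4$. By Chernoff's inequality, at least $\gamma^2n/8$ neurons do so, except with probability $e^{-\gamma^2n/32}$. Take a union bound.

Any row or column of $Y'$ has at most $\gamma^2n/36$ entries of magnitude above $\gamma/2$. Discard the neurons at which the update of $U_{hj}$ or $V_{ih}$ contains such an entry. At least $\gamma^2n(1/8-1/18)\ge\gamma^2n/16$ neurons remain. At each of them, both weights keep their signs and have updated magnitudes in $[\gamma/2,3]$. ∎

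The same argument handles an entry layer of width $p\ge16d/\gamma$, with $p$ replacing $n$ in its bound on $Y'$. The additional failure probability is $2de^{-\gamma p/16}$.

**Remark 6.** For $\varepsilon<1$, the corollary covers every iterate of the projected gradient method studied by Xiong et al. (2023), on any data set. It also allows an arbitrary update whose spectral norm is a small constant times $\sqrt n$.

### 6.2 Lower bounds

**Theorem 3.** *Let $g:\mathbb R^d\to\mathbb R^d$ be a bias-free ReLU network with $r$ layers and integer weights of magnitude at most $K$. Suppose layer $t$ has $N_t$ weights. Fix $\lambda\in\mathbb R$, and suppose that for every $W$ with $\|W\|\le1$ some mask satisfies*
$$\sup_{x\ge0,\ \|x\|\le1}\|Wx-\lambda g_{\mathcal S}(x)\|\le\eta .$$
*Then*
$$\eta\ge\min\Bigg\{\frac1{4\sqrt d},\ \frac{\sqrt d}8\prod_{t=1}^r\sqrt{\frac d{K^2N_t}}\Bigg\}.$$

*Sketch of proof.* Approximating the identity forces a Jacobian determinant to be large, so $|\lambda|$ cannot be too small. The output at a basis vector lies in $\lambda\mathbb Z^d$, which then limits the accuracy. The full proof is in Appendix C.

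**Remark 7.** Take $L=1$, nonnegative inputs, $n\ge d$ and joints of width $8d$. For $\pm1$ weights, Theorem 3 gives $\eta\ge\frac{\sqrt d}8(8n)^{-k}$. For $n\ge Cd\log d$, the worst-case error over path-dense networks is therefore
$$\sqrt d\,\big(\Theta(1)/n\big)^k .$$
Rounding weights in $[-1,1]$ toward zero onto $\varepsilon\mathbb Z$ is an $\varepsilon$-perturbation, and it forces $\eta\ge\frac{\sqrt d}8\big(\varepsilon^2/(8n)\big)^k$. So the same rate is optimal in Corollary 1 for every fixed $\varepsilon\in(0,1)$.

Finally, path-density is necessary even for targets with a single nonzero weight.

**Proposition 1.** *Let $g$ be one block with weights in $[-1,1]$, and let $\rho>0$. Suppose that each map $x\mapsto\pm x_je_i$ is within $1/2$ of some $(\rho n)^{-1}g_{\mathcal S}$ on the nonnegative unit ball. Then, after its weights are multiplied by $4/\rho$, the block is $(\rho/4,\,4/\rho)$-path-dense.*

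*Proof.* Evaluating at $e_j$ gives $\sum_h(U_{hj})_+(\pm V_{ih})_+\ge\rho n/2$. Terms with a factor below $\rho/4$ contribute at most $\rho n/4$ in total. Every other term is at most $1$, so there are at least $\rho n/4$ of them. ∎

## 7 Concluding Remarks

A network contains strong lottery tickets whenever it has many short paths of both signs. Random initialization supplies such paths, and training within the limits of Corollary 1 cannot remove them. Worst-case weights do cost depth: for one target layer at width polynomial in $d$, error $\eta$ requires $\Theta(1+\log(1/\eta)/\log d)$ layers, where two suffice for continuous random weights.

Three questions remain. Our lower bound concerns one target layer, so the optimal dependence on $L$ is open. Our masks are computed from the target, and we do not show that magnitude pruning or edge-popup finds them. Finally, whether models trained beyond the limits of Corollary 1 stay path-dense is an empirical question, which Definition 1 makes easy to test.

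## A Proof of Theorem 1

The weights are fixed throughout. All probabilities refer to choices made in the construction.

**Lemma 2.** *Let $(\xi_\pi)$ be at most $q$ independent random vectors in $\mathbb R^\nu$, each with independent centered coordinates of magnitude at most $K$. Suppose that, for each $j$, coordinate $j$ has variance at least $1/2$ in at least $\beta q$ of the vectors. If $q\ge(128K^2/\beta)^2\nu$, then with probability at least $1-\exp(-\beta^2q/(2^{13}K^4))$,*
$$\sum_\pi\langle\xi_\pi,u\rangle_+\ge\frac{\beta q}{32K}\|u\|\qquad\text{for all }u\in\mathbb R^\nu .$$

*Proof.* Fix a unit vector $u$. Put $X=\langle\xi_\pi,u\rangle$ and $v_\pi=\mathbb EX^2\le K^2$. Independence of the coordinates gives
$$\mathbb EX^4\le K^2v_\pi+3v_\pi^2\le4K^2v_\pi .$$
Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ then gives $\mathbb EX_+=\frac12\mathbb E|X|\ge v_\pi/(4K)$.

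Let $\phi(a)=\min\{a_+,2K\}$. Since $\phi(a)\ge a_+-a^2/(8K)$, we have $\mathbb E\phi(X)\ge v_\pi/(8K)$. The hypothesis gives $\sum_\pi v_\pi\ge\beta q/2$, so
$$\sum_\pi\mathbb E\phi(\langle\xi_\pi,u\rangle)\ge\frac{\beta q}{16K}.$$

Define
$$\Phi=\sup_{\|u\|=1}\sum_\pi\big[\mathbb E\phi(\langle\xi_\pi,u\rangle)-\phi(\langle\xi_\pi,u\rangle)\big].$$
The function $\phi$ is $1$-Lipschitz. With independent random signs $s_\pi$, symmetrization and the contraction inequality give
$$\mathbb E\Phi\le2\,\mathbb E\Big\|\sum_\pi s_\pi\xi_\pi\Big\|\le2K\sqrt{q\nu}\le\frac{\beta q}{64K}.$$
Changing one vector changes $\Phi$ by at most $2K$. By McDiarmid's inequality, $\Phi\le\beta q/(32K)$ with the stated probability. Since $a_+\ge\phi(a)$, the lemma follows. ∎

### A.1 Choosing the neurons

For each $\tau$, build a binary tree with root $B_\tau$ by splitting sets as evenly as possible until only singletons remain. Each child has at least a third of the elements of its parent. Nodes of different trees are treated as distinct.

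Give a node $I$ the radius $r_I=\rho_\tau$ if it is the root, and $r_I=2\kappa|I|$ otherwise. For a large constant $C_1$, put
$$q_I=\big\lceil C_1(r_I+|I|+\log m)\big\rceil .$$
A tree has $O(\log m)$ levels and fewer than $2|B_\tau|$ nodes. The hypothesis on $n$ therefore ensures $2\sum_Iq_I\le\alpha n/4$.

Draw hidden neurons uniformly without replacement, forming $q_I$ ordered pairs for each node $I$. Let $H_\tau$ consist of the neurons drawn for tree $\tau$. For a pair $\pi=(h,h')$ of node $I$, put
$$T_\pi=\{j\in I:\ U_{hj},U_{h'j}\in[1,K]\}.$$
Say that $\pi$ *serves* output $i$ if $V_{ih}\in[1,K]$ and $-V_{ih'}\in[1,K]$.

Fix $I$, an output $i$ and $j\in I$. As long as at most $\alpha n/2$ neurons have been drawn, each of the two sets in Definition 1 retains at least $\alpha n/2$ unused neurons. Conditionally on the past, the next pair therefore serves $i$ and has $j\in T_\pi$ with probability at least $\alpha^2/4$. The number of such pairs stochastically dominates $\mathrm{Bin}(q_I,\alpha^2/4)$. It is at least $\alpha^2q_I/8$, except with probability $e^{-\alpha^2q_I/32}$.

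There are at most $2m^4$ triples $(I,i,j)$. For large $C_1$, all these counts hold with probability at least $0.9$. Fix pairs for which they hold.

### A.2 Pruning the first layer

For each pair $\pi=(h,h')$ and each $j\in T_\pi$, keep $U_{hj}$ with probability $1/(2U_{hj})$ and $U_{h'j}$ with probability $1/(2U_{h'j})$, all independently. Prune every other weight of $U$. This gives property 1.

For $j\in T_\pi$, both $a_{hj}$ and $a_{h'j}$ have mean $1/2$ and variance at least $1/4$. Thus $\xi_\pi=a_h-a_{h'}$ has independent centered coordinates of magnitude at most $K$, with variance at least $1/2$ on $T_\pi$.

For a node $I$ and an output $i$, let
$$\mathcal Z_{I,i}=\Big\{\sum_h\theta_hV_{ih}a_h:\ 0\le\theta_h\le1\Big\}\subseteq\mathbb R^I,$$
where $h$ ranges over both members of all pairs of $I$ that serve $i$. The support function of this convex set at $u$ is
$$\sum_{(h,h')}\Big[\big(V_{ih}\langle a_h,u\rangle\big)_++\big(V_{ih'}\langle a_{h'},u\rangle\big)_+\Big]\ge\sum_{(h,h')}\Big[\langle a_h,u\rangle_++\langle-a_{h'},u\rangle_+\Big]\ge\sum_\pi\langle\xi_\pi,u\rangle_+ .$$
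Apply Lemma 2 with $\beta=\alpha^2/8$ and take a union bound over $(I,i)$. For large $C_1$, with probability at least $0.9$, every $\mathcal Z_{I,i}$ contains the centered ball of radius $r_I$. Fix such a mask.

### A.3 Pruning the second layer

Fix $M$ and an output $i$. We descend the tree, giving each node $I$ a vector $w_I\in\mathbb R^I$ with $\|w_I\|\le r_I$. The root receives row $i$ of $M$.

At node $I$, the polytope
$$\Big\{\theta:\ 0\le\theta_h\le1,\ \sum_h\theta_hV_{ih}a_h=w_I\Big\}$$
is nonempty. Choose a vertex. It has at most $|I|$ fractional coordinates.

Suppose $I$ is not a leaf. Each vector $V_{ih}a_h$ has norm at most $\kappa\sqrt{|I|}$. Independent unbiased rounding of $\theta$ to $\{0,1\}$ therefore has expected squared error at most $\kappa^2|I|^2/4$. Fix a rounding whose residual has norm at most $\kappa|I|/2$, and put the selected neurons in $S_i$. Give each child $I'$ the restriction of the residual to $I'$. This is allowed because $\kappa|I|/2\le2\kappa|I'|$.

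At a leaf, at most one coordinate is fractional. Round it without bias, independently over all leaves and outputs, and add the selected neurons to $S_i$.

The residuals telescope, so the entries of $\widehat M-M$ are exactly the leaf errors. They are independent, centered and at most $\kappa$ in magnitude. A matrix with such entries and at most $m$ rows and columns has spectral norm $O(\kappa\sqrt m)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). This proves property 2. ∎

**Computation.** The counts in A.1 can be checked directly, vertices are found by linear programming, and the rounding at internal nodes is done by conditional expectations. If a program is infeasible, we redraw the mask of that channel. If the spectral bound fails, we redraw the leaf roundings. Each step needs $O(1)$ attempts in expectation. Appendix B uses each channel for only one matrix, so redrawing never affects earlier choices.

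## B Proof of Theorem 2

### B.1 Proof of Lemma 1(a)

Let $W$ be a $d''\times d'$ matrix, let $x_0=x\ge0$, and put $b=\lceil\sqrt d\rceil\le2\sqrt d$. After block $s<k$, the joint will hold three nonnegative vectors:
$$x_s\in\mathbb R^{d'},\qquad z_s\in\mathbb R^{d'},\qquad y_s\in\mathbb R^{2d''}.$$
They occupy at most $4d$ neurons. All other joint neurons are disconnected.

Partition the $d'$ coordinates into at most $b$ cells of size at most $b$. Apply Theorem 1 to block $s$, with $m=4d$, to obtain the following channels:

- one of radius $2\kappa$ from each coordinate of $x_{s-1}$;
- one of radius $5\kappa b$ from each cell of $x_{s-1}$;
- one of radius $5R$ from each of $x_{s-1}$, $z_{s-1}$ and $y_{s-1}$ (only from $x_0$ when $s=1$).

There are at most $d+b+3\le4d$ channels, and $n\ge C(R+d\log d)$ suffices.

**Step 1: two copies of the input.** In block $s<k$, realize the number $\kappa+1$ in each coordinate channel. This gives $x_s=D_sx_{s-1}$, where $D_s$ is diagonal with entries in $[1,3\kappa]$. Write $x_s=\Delta_sx$, with $\Delta_0=I$. The matrix $\Delta_s$ is diagonal with entries in $[1,(3\kappa)^s]$.

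In each cell channel, realize $4\kappa bI+\kappa\mathbf 1\mathbf 1^\top$. This gives $z_s=G_sx_{s-1}$, where $G_s-4\kappa bI$ is block diagonal with entries in $[0,2\kappa]$. Hence $z_s\ge0$ and $\|G_s-4\kappa bI\|_1\le2\kappa b$. By the Neumann series,
$$\|G_s\|_1\le6\kappa b,\qquad\|G_s^{-1}\|_1\le\frac1{2\kappa b}.\tag{1}$$

**Step 2: the multipliers.** Suppose $k\ge2$, and let $Q=[I,-I]\in\mathbb R^{d''\times2d''}$. We choose the matrix $A_s$ that block $s$ applies to $y_{s-1}$, starting from the last block. Let $A_k$ realize $RQ$, and put
$$P_{k-1}=I+\frac1R\begin{bmatrix}A_k-RQ\\0\end{bmatrix},\qquad\text{so that}\quad A_k=RQP_{k-1}.$$
For $s=k-1,\dots,2$, let $A_s$ realize $RP_s^{-1}$, and put $P_{s-1}=P_sA_s/R$.

We claim that $\|P_s-I\|_{\max}\le2\kappa/R$ for $1\le s\le k-1$. This holds for $s=k-1$. If it holds for $s$, then $2\kappa/R\le1/(32d)$ gives $\|P_s-I\|_\infty\le1/16$, and therefore
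$$\|P_s^{-1}\|_\infty\le\frac{16}{15},\qquad\|P_s^{-1}-I\|_{\max}\le\frac1{30d}.\tag{2}$$
In particular, $RP_s^{-1}$ is within the radius of its channel. The identity
$$P_{s-1}-I=P_s(A_s-RP_s^{-1})/R$$
and the bound $\|P_s\|_\infty\le2$ give the claim for $s-1$. We also have $\|A_s\|_\infty\le2R+2d\kappa\le3R$ for $2\le s\le k$.

**Step 3: the ideal accumulator.** With positive parts taken entrywise, define
$$Z=\begin{bmatrix}W_+\\(-W)_+\end{bmatrix}+\frac1b\mathbf 1\mathbf 1^\top .$$
Then $QZ=W$, $\|Z\|_1\le4\sqrt d$ and $\|Z\|_{\rm row}\le3$. Put
$$Z_s=R^sP_s^{-1}Z\quad(1\le s<k),\qquad Z_k=R^kW .$$
Step 2 gives $A_sZ_{s-1}=Z_s$ for $2\le s\le k$. By (2),
$$\|(P_s^{-1}-I)Z\|_{\max}\le\frac{4\sqrt d}{30d}\le\frac1{2b}.$$
Every entry of $Z$ is at least $1/b$, so
$$(Z_s)_{ij}\ge\frac{R^s}{2b}\ge(3\kappa)^s\qquad(1\le s<k).\tag{3}$$
The same estimate gives $\|Z_1\|_{\rm row}\le4R$. This bound is immediate when $k=1$.

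**Step 4: cancelling rounding errors.** We arrange that the accumulator pre-activation produced by block $s$ is
$$y_s=Z_sx+E_sx_{s-1},\qquad\|E_s\|_{\max}\le\kappa,\quad\|E_s\|\le C\sqrt d .\tag{4}$$
Here $y_k\in\mathbb R^{d''}$ denotes the final output. The entries of $E_s\Delta_{s-1}$ have magnitude at most $\kappa(3\kappa)^{s-1}$. For $s<k$, (3) and (4) thus imply $y_s\ge0$, so the ReLU at the joint leaves $y_s$ unchanged.

For $s=1$, realize $Z_1$ in the channel from $x_0$.

For $s\ge2$, put $M_s=-A_sE_{s-1}G_{s-1}^{-1}$. By (1), $\|M_s\|_{\max}\le3R/(2b)$, so $\|M_s\|_{\rm row}\le2R$. Realize $M_s$ in the channel from $z_{s-1}$, obtaining $M_s+F_s$ with $\|F_s\|_{\max}\le\kappa$.

Next put $M'_s=-F_sG_{s-1}D_{s-1}^{-1}$. By (1), $\|M'_s\|_{\max}\le6\kappa^2b$, so $\|M'_s\|_{\rm row}\le12\kappa^2d\le R$. Realize $M'_s$ in the channel from $x_{s-1}$, and call the result $M'_s+E_s$. Theorem 1 gives the required bounds on $E_s$.

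The three channels together produce
$$A_s(Z_{s-1}x+E_{s-1}x_{s-2})+(M_s+F_s)G_{s-1}x_{s-2}+(M'_s+E_s)D_{s-1}x_{s-2}=Z_sx+E_sx_{s-1}.$$
This proves (4). At $s=k$ we obtain $\widehat W=W+R^{-k}E_k\Delta_{k-1}$, and hence
$$\|\widehat W-W\|\le C\sqrt d\,(3\kappa)^{k-1}R^{-k}.\qquad∎$$

### B.2 Proof of Lemma 1(b)

We first add to block 1 a set of surviving weights that contribute little, but whose perturbations can move each row of the map $x\mapsto y_1$ in any direction.

**Step 1: adjustable weights.** Draw $q=\lceil R\rceil$ further pairs in block 1 as in A.1, taking the node to be the set of all $d'$ inputs. For large $C$, at most $\alpha n/2$ neurons are drawn in total. Mask their incoming weights as in A.2.

For each coordinate $i$ of $y_1$ and each new pair $(h,h')$ serving $i$, keep $V_{ih}$ with probability $1/|V_{ih}|$ and $V_{ih'}$ with probability $1/|V_{ih'}|$, all independently. Let $S'_i$ be the set of neurons kept for $i$, and prune all other outgoing weights of the new neurons.

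Fix $i$ and $j$. The number of new pairs that serve $i$, have $j\in T_\pi$ and lie entirely in $S'_i$ dominates $\mathrm{Bin}(q,\alpha^2/(4\kappa))$. These choices are independent of the random bits used to mask $U$. Since $q\ge Cd\log d$, Chernoff's inequality, Lemma 2 and a union bound show that, with probability at least $0.9$,
$$\sum_{h\in S'_i}|\langle a_h,u\rangle|\ge\sum_{\pi\subseteq S'_i}|\langle\xi_\pi,u\rangle|\ge cR\|u\|\qquad\text{for all }i\text{ and }u.\tag{5}$$

Let $w_i=\sum_{h\in S'_i}V_{ih}a_h$. Condition only on the pairs. The contribution of a serving pair to $w_i$ has mean $\mathbb Ea_h-\mathbb Ea_{h'}=0$ and coordinates in $[-\kappa,\kappa]$, and different pairs contribute independently. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
$$\|w_i\|\le C\sqrt{Rd\log d}\le R\qquad\text{for all }i.\tag{6}$$
Fix choices satisfying (5) and (6).

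Run the construction of B.1, but subtract $w_i$ from row $i$ of $Z_1$ before realizing it. The radius $5R$ allows this. The new neurons add $w_i$ back, so (4) still holds.

By (5) and comparison of support functions, the set $\{\sum_{h\in S'_i}t_ha_h:|t_h|\le\varepsilon\}$ contains the ball of radius $c\varepsilon R$. Perturbing the weights $V_{ih}$ with $h\in S'_i$ by at most $\varepsilon$ can therefore add $\Gamma x$ to $y_1$, for any matrix with $\|\Gamma\|_{\rm row}\le c\varepsilon R$. This does not affect any $x_s$ or $z_s$.

**Step 2: removing the error.** If $k=1$, take $\Gamma=-E_1$. If $k\ge2$, take
$$\Gamma=-R^{1-k}P_1^{-1}\Theta,\qquad\Theta=\begin{bmatrix}E_k\Delta_{k-1}\\0\end{bmatrix}.$$
We show by induction that, for $s<k$, this changes the matrix of $x\mapsto y_s$ by $-R^{s-k}P_s^{-1}\Theta$. The entries of that change have magnitude at most
$$2\kappa(3\kappa)^{k-1}R^{s-k}\le2\kappa(3\kappa)^{s-1}.$$
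Together with $E_s\Delta_{s-1}$, the deviation from $Z_s$ is at most $(3\kappa)^s$ entrywise. By (3), $y_s$ stays nonnegative. The change therefore passes through the ReLU and is multiplied by $A_{s+1}$. For $s+1<k$ we have $A_{s+1}=RP_{s+1}^{-1}P_s$, which continues the induction.

At the output, $A_k=RQP_{k-1}$ turns the change into $-Q\Theta=-E_k\Delta_{k-1}$. This cancels the error exactly. In both cases $\|\Gamma\|_{\rm row}\le2\kappa\sqrt d\,(3\kappa/R)^{k-1}$, so $\varepsilon=\sqrt d\,(C/R)^k$ suffices. ∎

### B.3 From one layer to the whole network

Divide the blocks into $L$ consecutive groups of $k$. Apply Lemma 1, with $2d$ in place of $d$, to group $\ell$ and the matrix $W_\ell$. Its hypotheses hold if $c$ is small and $C$ is large. For part (b), we choose $C$ after $c$, so that $R=cn$ is a sufficiently large multiple of $d\log d$.

The ReLU between two groups implements the ReLU of the target and makes the next input nonnegative. By positive homogeneity, the factors $R^k$ combine into $R^{kL}$.

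Under Assumption 1(b), we use the sign splitting of Malach et al. (2020). Greedily choose distinct entry neurons, two per input, with one weight in $[1,K]$ and one in $[-K,-1]$. Keeping only these weights produces
$$\tilde x=\Lambda\begin{bmatrix}\sigma(x)\\\sigma(-x)\end{bmatrix},$$
where $\Lambda$ is diagonal with entries in $[1,K]$. In the first group use $W=[W_1,-W_1]\Lambda^{-1}$. Then $\|W\|\le\sqrt2$, $W\tilde x=W_1x$ and $\|\tilde x\|\le K\|x\|$.

Part (b) now follows from Lemma 1(b), since every layer is represented exactly.

For part (a), each rescaled group reproduces its target layer with error at most $\delta$ times the norm of that layer's input, where $\delta=\sqrt d\,(C/R)^k$. For $\|x\|\le1$, all activations of $f$ have norm at most $1$. The error $\eta_\ell$ after $\ell$ groups therefore satisfies
$$\eta_\ell\le\eta_{\ell-1}+\delta(1+\eta_{\ell-1}),\qquad\eta_0=0 .$$
If $L\delta\le1$, then $\eta_L\le(1+\delta)^L-1\le2L\delta$. Otherwise, pruning every weight gives error at most $1<L\delta$. Doubling $C$ completes the proof. ∎

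## C Proof of Theorem 3

Assume $\eta<1/(4\sqrt d)$, since otherwise there is nothing to prove.

**The scale cannot be small.** Let $F=\lambda g_{\mathcal S}$ approximate the identity. Put $a=1/(2\sqrt d)$, and let $\mathcal B$ be the closed ball of radius $a$ centered at $a\mathbf 1$. It lies in the nonnegative unit ball.

If $\|z-a\mathbf 1\|\le a/2$, then $x\mapsto x-F(x)+z$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem, $z\in F(\mathcal B)$. Hence $\operatorname{vol}F(\mathcal B)\ge2^{-d}\operatorname{vol}\mathcal B$.

The map $F$ has finitely many linear pieces, so on one of them the Jacobian determinant has magnitude at least $2^{-d}$. That Jacobian is $\lambda M_r\cdots M_1$, where $M_t$ is the $t$-th weight matrix with some entries set to zero. The squared Frobenius norm of $M_t$ is at most $K^2N_t$. By the inequality of arithmetic and geometric means, the product of its $d$ largest singular values is at most $(K^2N_t/d)^{d/2}$.

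This product is the operator norm of the $d$-th exterior power of $M_t$, so it is submultiplicative. Taking $d$-th roots gives
$$|\lambda|\ge\frac12\prod_{t=1}^r\sqrt{\frac d{K^2N_t}}.\tag{7}$$

**The scale limits the accuracy.** Put $\zeta=\min\{|\lambda|/2,\ 1/(2\sqrt d)\}$. The distance from $\zeta$ to $\lambda\mathbb Z$ equals $\zeta$. Thus, for any real $w$, at least one of $w$ and $w+\zeta$ is at distance at least $\zeta/2$ from $\lambda\mathbb Z$.

We can therefore choose $v\in\{0,\zeta\}^d$ so that, for $W=\frac12I+ve_1^\top$, every coordinate of $We_1$ is at distance at least $\zeta/2$ from $\lambda\mathbb Z$. Since $\|v\|\le1/2$, we have $\|W\|\le1$. Every mask gives $\lambda g_{\mathcal S}(e_1)\in\lambda\mathbb Z^d$, so
$$\eta\ge\frac{\zeta\sqrt d}2=\min\Big\{\frac{|\lambda|\sqrt d}4,\ \frac14\Big\}.$$
As $\eta<1/4$, it follows that $\eta\ge|\lambda|\sqrt d/4$. Combining this with (7) proves the theorem. ∎
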